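# Online Task Assignment in Mobile Crowdsourcing with Unknown Smoothness via Audited Discretization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing platform that learns from contexts must decide how much one worker's performance reveals about another's. Elahi, Nika and Tekin supply the answer as a known metric in which expected performance is Lipschitz. They prove an $\tilde O(T^{(\bar D+1)/(\bar D+2)+\epsilon})$ regret bound, where $\bar D$ is the approximate optimality dimension. We remove this assumption, keeping their nonlinear rewards, volatile workers and black-box approximation oracle. Our bound holds for every expected performance function and contains theirs as a special case. With at most $W$ available workers per task, one algorithm attains their rate for all compatible metrics at once, at an additive cost of $\tilde O(\sqrt{WT})$. On $[0,1]^D$, with unknown smoothness $\beta$ measured in $L^p$ and $\beta p>D$, its regret is $\tilde O\big(T^{\frac{\beta+D}{2\beta+D}}W^{\frac{D/p}{2\beta+D}}+\sqrt{WT}\big)$. We prove that the first term is minimax optimal in both $T$ and $W$ whenever it dominates. We also find the exact polynomial growth rate of the crowd beyond which adaptation to Hölder smoothness stops being free.**

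***Index Terms*—Crowdsourcing, task assignment, combinatorial bandits, adaptive discretization, unknown smoothness.**

## I. INTRODUCTION

A mobile crowdsourcing platform receives tasks one at a time and hands each to a small team of workers. A worker's performance depends on side information such as location, device and task type. The same circumstances rarely recur, so the platform has to transfer what it has learned between similar task-worker pairs.

Elahi, Nika and Tekin [1] model this as a contextual combinatorial volatile multi-armed bandit (CCV-MAB). Their algorithm, AOM-MC, refines a tree of partitions and passes optimistic indices to an $\alpha$-approximation oracle. For any $D_1>\bar D$, their main theorem bounds its regret, with probability $1-1/T$, by

$$O\big(BK\,T^{\frac{D_1+1}{D_1+2}}(\log T)^{\frac1{D_1+2}}\big).$$

Here $K$ is the largest team size and $B$ is the Lipschitz constant of the team reward.

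The theorem requires expected performance to be 1-Lipschitz in a metric given to the algorithm. If performance is less regular, even in a small region, the theorem does not apply. If performance is smoother, the bound does not benefit. A platform seldom knows which is the case.

We propose *Audited Matching for Mobile Crowdsourcing* (AM-MC), which checks its discretization against sparse samples from finer cells. We show that AM-MC:

- satisfies a high-probability regret bound with no continuity assumption on expected performance (Theorem 1);
- recovers the rate of [1] when given the metric, and pays only an additive $\tilde O(BK\sqrt{WT})$ when given none (Corollary 1);
- adapts to Hölder and Sobolev smoothness of every order, which lowers the worst-case exponent $(D+1)/(D+2)$ for every $\beta>1$ (Corollary 2);
- has optimal dependence on $T$ and $W$ in the ranges stated in Theorem 2.

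Section II reviews earlier work and Section III sets out the model. Section IV describes the algorithm, Section V states the guarantees, and Section VI concludes. Full proofs are in the appendices.

## II. RELATED WORK

### A. Related Work in Crowdsourcing

The worker selection method of [3] and the CC-MAB algorithm of [4] use uniform grids tuned to a known Hölder exponent. ACC-UCB [2] and AOM-MC [1] refine the grid adaptively, at a pace set by the known metric. The Gaussian process approach of [5] replaces the metric by a known kernel. All of these guarantees rely on the supplied smoothness model being correct.

### B. Related Work in MAB

Bounds that depend on the size of the near-optimal set go back to [6], [7], [8] and were recently sharpened in [9]. These works select one arm per round under known smoothness. Qin and Zhang [10] treat combinatorial actions with additive rewards and a given function class.

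For a continuum of arms, adapting to unknown smoothness has a polynomial cost [11], [12]. For two arms with random contexts, the rates available under a margin condition cannot in general be attained adaptively [13]. Self-similarity restores adaptation [13], [14]. We use neither condition. Suk [15] obtains free adaptation when the context is time itself. In the related nonstationary combinatorial problem, the parameter-free optimal algorithm of [18] needs a linear reward and an exact oracle.

TABLE I. COMPARISON WITH THE CLOSEST WORK

| Property | This work | [1], [2] | [10] | [13] | [15] |
|---|---|---|---|---|---|
| Model of the means | Not needed | Known metric | Known class | Self-similar | Not needed |
| Context | General | General | General | I.i.d. | Time |
| Reward | Monotone, Lipschitz | Monotone, Lipschitz | Additive | One arm | One arm |
| Approximation oracle | Yes | Yes | No | No | No |

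Several ingredients are borrowed. Random audits descend from the random re-exploration of [16], [17]. Layered accuracy levels come from [19], and comparing estimates across resolutions is Lepski's idea [20]. Per-depth budgets appear in [21] and local polynomial bandits in [22]. Theorem 2(b) adapts the argument of [11], [12]. The new steps are a way to make an approximation oracle reveal which workers can be tested cheaply, and an audit whose cost in $W$ is additive.

## III. SYSTEM MODEL

### A. The Tasks and the Workers

There are $T\ge4$ tasks. At most $W$ workers are available for task $t$, and we number them $1,2,\dots$. Worker $w$ has joint task-worker context $x_{t,w}\in\mathcal X$. The feasible assignments, budget included, form a nonempty family $\mathcal S_t$ of nonempty sets of at most $K$ workers. As in [1], regret is measured on a given arrival sequence. This sequence is arbitrary but fixed in advance.

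The performance $Y_{t,w}\in[0,1]$ has mean $\mu(x_{t,w})$, where $\mu:\mathcal X\to[0,1]$ is unknown. Performances in different rounds are independent. The platform can observe the performance of an assigned worker. We need only one such observation per task, and no independence within a round.

### B. The Optimization Problem

The expected reward of $S$ is $u(\mu_{t,S})$, where $\mu_{t,S}=(\mu(x_{t,w}))_{w\in S}$. We keep the reward assumptions of [1]: $u$ is nonnegative, nondecreasing and $B$-Lipschitz in the $\ell_1$ norm. Comparing two vectors of equal length with their coordinatewise maximum gives

$$u(\theta)-u(\theta')\le B\sum_w(\theta_w-\theta'_w)^+. \tag{1}$$

The oracle maps a vector $\theta$ with entries in $[0,1]$ to a set $S\in\mathcal S_t$ satisfying $u(\theta_S)\ge\alpha\max_{S'\in\mathcal S_t}u(\theta_{S'})$.

### C. The Learning Problem

Let $\mathrm{opt}_t=\max_{S\in\mathcal S_t}u(\mu_{t,S})$ and $\Delta_t(S)=\alpha\,\mathrm{opt}_t-u(\mu_{t,S})$. A platform that assigns $S_1,\dots,S_T$ has regret

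$$R_\alpha(T)=\sum_{t=1}^T\Delta_t(S_t).$$

### D. Properties of the Context Space

The platform has a tree of nested partitions of $\mathcal X$. The root has level $0$ and every cell has $N\ge2$ children. Each cell $C$ carries a feature map $\phi_C:C\to[-1,1]^n$ whose first coordinate is $1$. The choice $n=1$ gives the piecewise constant model of [1].

Fix a confidence parameter $\delta\in(0,1)$ and the following inputs:

- an integer $L\ge6n\ln(2T/\delta)$;
- an initial exploration rate $\eta=2^{-J}\in[T^{-1/2},1/2]$, with $J$ an integer;
- starting levels $\underline h_1,\dots,\underline h_J\ge0$, all zero if nothing is known about $\mu$.

Then $L\ge13$ and $L\ge J+1$. We call $e_j=2^{-j}$ the accuracy of *scale* $j$.

**Definition 1 (Rough cells).** Let
$$a(C)=\min_{\|\vartheta\|_2^2\le T}\ \sup_{x\in C}|\mu(x)-\langle\vartheta,\phi_C(x)\rangle|.$$
A cell is *$j$-rough* if $a(C')>e_j/L$ for the cell itself or for some descendant $C'$. Let $V_j(h)$ be the number of $j$-rough cells of level at least $h$.

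**Definition 2 (Complexity).** Let
$$\mathcal Y_j=\{x_{t,w}:\ t\le T,\ w\in S\in\mathcal S_t,\ \Delta_t(S)\le72BKe_j\},$$
and let $Z_j(h)$ be the number of level-$h$ cells meeting $\mathcal Y_j$. This number is nondecreasing in $h$. Define
$$G_j=\min_{\underline h_j\le h\le\underline h_j+L}\{Z_j(h)+W\,V_j(h)\}.$$

Thus a near-optimal cell at the best level costs $1$, and a rough cell at or below that level costs $W$. The next two definitions are not needed for Theorem 1.

**Definition 3 (Compatible metrics).** A metric $d$ making $\mathcal X$ compact is *compatible* if $\mu$ is 1-Lipschitz in $d$ and the following holds for some $\rho\in(0,1)$ and $0<v_2\le1\le v_1$. Every level-$h$ cell lies within distance $v_1\rho^h/2$ of a center, and these centers are $v_2\rho^h/2$-separated.

The metric assumed in [1] is compatible. Following [1], put $\kappa=\alpha\min_t\mathrm{opt}_t$ and $c=BK(6Nv_1/v_2+2)v_1/v_2$. Let $\mathcal X^\kappa_{cr}$ consist of all entries of context vectors $\mathbf x$ of feasible length with $u(\mu(\mathbf x))\ge\kappa-cr$. The dimension $\bar D=\bar D(d)$ is the growth exponent of the $r$-packing number of this set as $r\to0$. For each $D_1>\bar D$, that number is at most $Qr^{-D_1}$ for all $r\le1$ and some constant $Q$.

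**Definition 4 (Smoothness classes).** Let $\mathcal X=[0,1]^D$, partitioned into dyadic cubes. Let $E(C)$ be the uniform distance on $C$ from $\mu$ to the polynomials of degree less than $\beta$. For $p\in[1,\infty]$ and $\beta>D/p$, write $\mu\in\mathcal B(\beta,p,\Lambda)$ if
$$\Big(2^{-hD}\sum_{C\text{ of level }h}E(C)^p\Big)^{1/p}\le\Lambda2^{-h\beta}\qquad\text{for all }h,$$
with a maximum in place of the average when $p=\infty$.

By Taylor's theorem, the case $p=\infty$ contains the $\beta$-Hölder functions. For integer $\beta$, these classes also contain the Sobolev functions with $\beta$ derivatives in $L^p$. This follows by summing the $p$th powers of the Bramble–Hilbert estimate $E(C)=O(2^{-h(\beta-D/p)}\|\nabla^\beta\mu\|_{L^p(C)})$.

## IV. A CONTEXT-AWARE TASK ASSIGNMENT ALGORITHM

AM-MC has a *learner*, which forms estimates, and an *auditor*, which decides when the learner needs a larger exploration budget. The auditor's observations never enter the learner's estimates.

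The algorithm runs in phases $s=J,J-1,\dots,0$, each starting with no data. In phase $s$, set
$$\varepsilon=e_s,\qquad \Gamma=4L^4,\qquad P=NL^2\Gamma,$$
$$m_j=4L^34^j,\qquad b_j=10PT\varepsilon/e_j,\qquad \Theta=P\,(20T\varepsilon^2/W+1).$$

**Stores.** For each scale $1\le j\le s$, the learner keeps a store $\mathsf L_j$ and the auditor keeps a store $\mathsf A_j$. In a store, a cell $C$ holds items $(x_i,y_i)$ and has Gram matrix
$$M_C=T^{-1}I+\sum_i\phi_C(x_i)\phi_C(x_i)^\top.$$
The cell *covers* $x\in C$ if $\phi_C(x)^\top M_C^{-1}\phi_C(x)\le1/m_j$. A cell without items covers nothing.

Follow the cells containing $x$ downward from level $\underline h_j$. The first that does not cover $x$ is its *landing cell*. To *file* an item is to add it to its landing cell. If the landing level exceeds $\underline h_j$, the parent $C$ of the landing cell is the *source* of $x$, and the store's estimate at $x$ is
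$$\phi_C(x)^\top M_C^{-1}\sum_i\phi_C(x_i)y_i.$$
These notions always refer to the state at the start of the round.

**The learner's estimates.** Level $\underline h_j$ of $\mathsf L_j$ is always *open*. A level in $(\underline h_j,\underline h_j+L]$ is open while at most $b_j$ items have been filed there in exploit rounds (defined in Algorithm 1). No other level is open.

A context is *$j$-ready* if its landing level in $\mathsf L_j$ is not open. It then has an estimate $\hat\mu_j(x)$. Put $g_0=1/2$. If $x$ is ready at scales $1,\dots,j$, let $g_j(x)$ be the point nearest to $\hat\mu_j(x)$ in
$$[0,1]\cap[g_{j-1}(x)-6e_j,\ g_{j-1}(x)+6e_j].$$

**The auditor's estimates.** Each cell of $\mathsf A_j$ is independently *live* with probability $\varepsilon/(We_j)$. The auditor files contexts in all cells but collects performances only in live ones. Its estimate at a $j$-ready context is a *second opinion* if the source in $\mathsf A_j$ exists, is live, and is deeper than the source in $\mathsf L_j$.

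**Algorithm 1: AM-MC, one round of phase $s$.** The score is zero when the phase begins.

1. *Probe.* Set $\ell_w=0$ for all available workers and repeat:
   - Call the oracle on $\theta_w=\min\{1,g_{\ell_w}(x_{t,w})+6e_{\ell_w}\}$, obtaining $S$.
   - Take the first $w\in S$ with least $\ell_w$, and let $j=\ell_w+1$.
   - If $j\le s$ and $x_{t,w}$ is $j$-ready, declare $(w,j)$ *exposed* with *witness* $S$, and set $\ell_w=j$.
   - Otherwise stop. Call $S$ the *default* and $(w,j)$ the *blocking pair*.
2. Independently and uniformly, draw $w_t\in[W]$, $j_t\in[J]$ and one of three modes. Assign the default unless the mode says otherwise.
   - *Exploit.* If the blocking pair $(w,j)$ has $j\le s$, file $(x_{t,w},Y_{t,w})$ in $\mathsf L_j$.
   - *Learn.* If $(w_t,j_t)$ is exposed, then with probability $\varepsilon/e_{j_t}$ assign its witness and file $(x_{t,w_t},Y_{t,w_t})$ in $\mathsf L_{j_t}$.
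   - *Audit.* Let $j=j_t$. Group the workers exposed at scale $j$ by landing cell in $\mathsf A_j$. The first worker of each group represents it.
     - For each group in which some second opinion differs from $g_j$ by more than $4e_j$, add $e_j^2$ to the score.
     - Draw $\iota$ uniformly from $[2L]$. If there is an $\iota$th live landing cell, assign the witness of its representative $w$ and give $w$ the value $2LY_{t,w}$.
     - Give every other representative the value $0$. File all representatives' contexts and values in $\mathsf A_j$.
3. If the score exceeds $\Theta$, begin phase $s-1$ in the next round.

Phase $0$ has no exposed pairs, so it never ends.

## V. THEORETICAL PERFORMANCE ANALYSIS

### A. Context Dependent Upper Bounds on the Regret

**Theorem 1.** *Let $\mu:\mathcal X\to[0,1]$ be arbitrary. Let $k$ be the largest integer in $\{0,\dots,J\}$ such that $G_j\le T4^{-k}$ for all $1\le j\le k$. With probability at least $1-\delta$, AM-MC satisfies*
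$$R_\alpha(T)\le c_0NL^8BK\,\big(T2^{-k}+W/\eta\big),$$
*where $c_0$ is an absolute constant. The term $W/\eta$ can be omitted if $k=J$, or if $V_j(\underline h_j)=0$ for all $j\le k$.*

*Sketch of proof.* Probing bounds the regret of a round by the scale of the assigned set plus one number $F_t$, which measures the coarsest mistake among exposed workers. In phase $k$, the learner's budgets suffice and the auditor does not stop it. In an earlier phase, mistakes may accumulate. The learner's trajectory is independent of which audit cells are live, so those mistakes raise the score at a predictable rate and the phase ends in time. Appendix A gives the full proof. □

Suppose $G_j\le Q'2^{jq}$ for all $j\le J$, with $q\ge0$. If $k<J$, maximality gives $Q'2^{(k+1)q}>T4^{-(k+1)}$. Hence in all cases
$$T2^{-k}\le T\eta+2\,Q'^{\frac1{q+2}}\,T^{\frac{q+1}{q+2}}. \tag{2}$$

In the corollaries, $\delta=1/T$, $L=\lceil12n\ln^2(2T)\rceil$, and $n$ is at most polylogarithmic in $T$. The notation $\tilde O$ hides powers of $\log T$ and constants of the tree, metric or class, including $Q$. It hides no dependence on $W$.

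The *uninformed tuning* takes $\underline h_j=0$ and lets $\eta$ be the least power of two that is at least $\sqrt{W/T}$. For this tuning we assume $W\le T/4$, since otherwise the bounds are trivial.

**Corollary 1.** *Let $d$ be any compatible metric and $D_1>\bar D(d)$. The following hold with probability at least $1-1/T$.*

*(a) The uninformed tuning, which does not depend on $d$, gives*
$$R_\alpha(T)=\tilde O\Big(BK\big(T^{\frac{D_1+1}{D_1+2}}+\sqrt{WT}\big)\Big).$$

*(b) Suppose $d$ is known. Take $\underline h_j=\min\{h:v_1\rho^h\le e_j/L\}$, and let $\eta$ be the least power of two that is at least $T^{-1/2}$. Then $R_\alpha(T)=\tilde O(BK\,T^{\frac{D_1+1}{D_1+2}})$ for every $W$.*

The slack in $D_1$ absorbs the logarithms. Part (b) therefore recovers the main theorem of [1], up to its constant.

**Corollary 2.** *On $[0,1]^D$, let $\phi_C$ list the monomials of degree at most $\lceil\ln T\rceil$ in coordinates that rescale $C$ to the unit cube. Use the uninformed tuning. For every $\beta,p,\Lambda$ and every $\mu\in\mathcal B(\beta,p,\Lambda)$, with probability at least $1-1/T$,*
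$$R_\alpha(T)=\tilde O\Big(BK\big(T^{\frac{\beta+D}{2\beta+D}}\,W^{\frac{D/p}{2\beta+D}}+\sqrt{WT}\big)\Big).$$

*Remark 1.* Let $\mu$ be Lipschitz on the cube. If some feasible assignment has reward above $\kappa$, then every $\mathcal X^\kappa_{cr}$ contains a fixed neighborhood of one of its contexts, so $\bar D=D$. This happens whenever $\mathrm{opt}_t$ varies with $t$, or $\alpha<1$ and some $\mathrm{opt}_t>0$. In these cases, for fixed $W$, Corollary 2 strictly lowers the exponent of [1] for every $\beta>1$. It also preserves the exponent $(D+1)/(D+2)$ when $\nabla\mu$ is unbounded but lies in $L^p$ for some $p>D$.

### B. Lower Bounds on the Regret

Let $\zeta(\beta)=(\beta+D)/(2\beta+D)$. The instances below have $K=B=\alpha=1$, $u(z)=z$ and Bernoulli performances. All singletons are feasible, and all $D$ coordinates describe the worker.

**Theorem 2.** *Fix $D$, $\beta$ and $\Lambda>0$.*

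*(a) Fix $p$ with $\beta>D/p$, and let $2\le W\le T^{D/(2\beta+D-2D/p)}$. For large $T$, every algorithm has expected regret*
$$\Omega\big(T^{\zeta(\beta)}W^{\frac{D/p}{2\beta+D}}\big)$$
*on some instance in $\mathcal B(\beta,p,\Lambda)$, even if it knows the class.*

*(b) Let $W=\lceil T^\omega\rceil$ with $\omega>D/(2\beta+D)$. There are $\beta'\in(0,\beta)$ and $\gamma>0$ such that, for large $T$, no algorithm has expected regret at most $T^{\zeta(\beta)+\gamma}$ throughout $\mathcal B(\beta,\infty,\Lambda)$ and at most $T^{\zeta(\beta')+\gamma}$ throughout $\mathcal B(\beta',\infty,\Lambda)$.*

The range in (a) is exactly where the first term of Corollary 2 dominates. For $p=\infty$, Corollary 2 and part (b) give a sharp threshold. One algorithm can attain the minimax exponents of all Hölder classes of order at most $\beta$ if and only if $\omega\le D/(2\beta+D)$.

### C. Computation and Memory Overhead

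Every oracle call except the last exposes a new pair. A round therefore uses at most $WJ+1$ calls, whereas AOM-MC uses one. With inverse Gram matrices maintained, routing a context costs $O(n^2)$ per level. A phase places items in at most $WT$ cells, each of which needs $O(n^2)$ memory.

## VI. CONCLUSION

The known metric in the main theorem of [1] can be dispensed with at an additive cost of $\tilde O(BK\sqrt{WT})$. The resulting algorithm also exploits higher and spatially uneven smoothness at the optimal rate in $T$ and $W$. We keep the linear factor $K$ of [1] and do not claim that it is optimal. The logarithmic factors are large and unoptimized, and we report no experiments.

## APPENDIX A: PROOF OF THEOREM 1

**Lemma 1.** *Let $X_i\in[0,b]$ be adapted, with conditional means $\bar X_i$. Each of the following holds for all $m$ simultaneously, with probability at least $1-e^{-L}$:*
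$$\sum_{i\le m}\bar X_i\le2\sum_{i\le m}X_i+2bL,\qquad \sum_{i\le m}X_i\le2\sum_{i\le m}\bar X_i+bL.$$

*Proof.* On $[0,1]$ we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. Hence $\exp\sum(\bar X_i/2-X_i)/b$ and $\exp\sum(X_i-2\bar X_i)/b$ are supermartingales. Apply Ville's inequality. □

By two uses of (1), every oracle output has $\Delta_t(S)\le2BK$. We may therefore assume $k\ge1$. Put $\varepsilon_*=e_k$, and let $h_j$ attain the minimum defining $G_j$. Then
$$Z_j(h_j)+WV_j(h_j)\le T\varepsilon_*^2\qquad(j\le k). \tag{3}$$

Fix a phase $s\ge k$ and condition on the history before it. We analyze its *extended run*, which ignores Step 3 and continues to round $T$. The actual phase is an initial segment of this run. We assume that each concentration bound invoked below holds, and add up the failure probabilities at the end.

Let $\mathcal G$ be generated by the modes, the draws $(w_t,j_t)$, the coins of learn rounds, and the performances in non-audit rounds, over the whole extended run. The learner receives no audit data, and arrivals are fixed. So its stores, its estimates and the exposed pairs are $\mathcal G$-measurable. The auditor's landing cells are also $\mathcal G$-measurable, because they depend on filed contexts and not on values. The live indicators are independent of $\mathcal G$.

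**Lemma 2.** *(a) A cell in a store of scale $j$ receives at most $\Gamma4^j$ items.*

*(b) With probability at least $1-(2L+1)Te^{-L}$, the following holds in every round. If the source of $x$ is not $j$-rough, and is either a cell of $\mathsf L_j$ or a live cell of $\mathsf A_j$, then its estimate is within $2e_j$ of $\mu(x)$.*

*Proof.* (a) A cell receives at most one item per round. Bounding the determinant by the trace gives $\det(TM_C)\le(1+T^2)^n\le e^{L/2}$. Each item multiplies the determinant by more than $1+1/m_j\ge e^{1/(2m_j)}$. So there are at most $Lm_j=\Gamma4^j$ items.

(b) Given $\mathcal G$, an audit round has at most one live landing cell in expectation. By Lemma 1, no round has more than $2L$, except with probability $Te^{-L}$. Before any round with more than $2L$, each value filed in a learner cell or live cell lies in $[0,2L]$ and has conditional mean $\mu(x_i)$. Its noise $\xi_i=y_i-\mu(x_i)$ is thus conditionally $L$-sub-Gaussian.

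We use the self-normalized inequality [23, Theorem 1]. For predictable vectors $\phi_i$, conditionally $R$-sub-Gaussian noise and $M=T^{-1}I+\sum\phi_i\phi_i^\top$, it states that with probability at least $1-e^{-L}$, at all times,
$$\Big\|\sum\phi_i\xi_i\Big\|^2_{M^{-1}}\le2R^2\big(\tfrac12\ln\det(TM)+L\big).$$
For $R=L$, the right side is at most $4L^3$. Number the learner and live cells in the order in which they first receive an item. There are at most $2LT$ of them. The receiving cells are determined before $\iota$ and the performances are drawn, so the inequality applies to each, and we take a union bound.

Now let $C$ be a source as in the statement, and let $\vartheta$ attain $a(C)$. Write $\phi=\phi_C(x)$ and $z_i=\phi^\top M_C^{-1}\phi_C(x_i)$, so that the estimate is $\sum z_iy_i$. Since $C$ covers $x$, we have $\sum z_i^2\le1/m_j$, and hence $\sum|z_i|\le\sqrt L$ by (a). Moreover,
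$$\sum_i z_i\langle\vartheta,\phi_C(x_i)\rangle=\langle\vartheta,\phi\rangle-T^{-1}\phi^\top M_C^{-1}\vartheta.$$
The last term is at most $m_j^{-1/2}$ in absolute value, because $M_C^{-1}\preceq TI$ and $\|\vartheta\|^2\le T$. The total error is therefore at most
$$\sqrt{4L^3/m_j}+(1+\sqrt L)\,e_j/L+m_j^{-1/2}\le2e_j.\qquad\square$$

For an exposed pair, or for $j=0$, let $\mathrm{err}_t(w,j)=|g_j(x_{t,w})-\mu(x_{t,w})|$. Note that if $(w,j)$ is exposed, so is $(w,i)$ for $1\le i\le j$.

Among exposed pairs with $\mathrm{err}_t(w,j)>6e_j$, the *critical pair* is the one with least $j$, ties broken by worker number. Let $F_t=e_j$ for that pair, and $F_t=0$ if there is none.

**Lemma 3.** *(a) Let $S$ be the witness of $(w,j)$, or the default with blocking pair $(w,j)$. Then*
$$\Delta_t(S)\le BK(24e_j+48F_t).$$
*In particular, $F_t\le e_j$ implies $x_{t,w}\in\mathcal Y_j$.*

*(b) Let $(w,j)$ be exposed, with a source in $\mathsf L_j$ that is not $j$-rough. For $\nu\in\{2,6\}$, if $\mathrm{err}_t(w,j-1)\le\nu e_{j-1}$, then $\mathrm{err}_t(w,j)\le\nu e_j$. In particular, the learner's source for a critical pair $(w,j)$ is $j$-rough.*

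*Proof.* (a) At a scale $\ell$ with $e_\ell>F_t$, every error is at most $6e_\ell$. If $e_\ell\le F_t=e_i$, the error at scale $i-1$ is at most $12e_i$, and $|g_\ell-g_{i-1}|\le6\sum_{l\ge i}e_l=12e_i$. So every error at scale $\ell$ is at most $\max\{6e_\ell,24F_t\}$.

Consider the oracle call that returned $S$. Every worker $v$ has $\theta_v\ge\mu(x_{t,v})-24F_t$. Every $v\in S$ has $\ell_v\ge j-1$, so $\theta_v\le\mu(x_{t,v})+24e_j+24F_t$. For an optimal set $S^*$, inequality (1) gives
$$\alpha\,\mathrm{opt}_t\le\alpha u(\theta_{S^*})+24BKF_t\le u(\theta_S)+24BKF_t\le u(\mu_{t,S})+BK(24e_j+48F_t).$$

(b) The interval defining $g_j$ contains a point $y$ within $(2\nu-6)^+e_j\le\nu e_j$ of $\mu(x_{t,w})$. By Lemma 2, $\hat\mu_j$ is within $2e_j$ of $\mu(x_{t,w})$. The projection $g_j$ lies between $y$ and $\hat\mu_j$. □

Call $(t,C)$ a *visit* if $C$ is a landing cell of level greater than $\underline h_{j_t}$ in audit round $t$. For a $\mathcal G$-measurable set $\mathcal I$ of visits, let $\Sigma(\mathcal I)$ be the sum of $e_{j_t}^2$ over those visits in $\mathcal I$ for which the parent of $C$ is live.

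Each visit files one item. Grouping by parent and using Lemma 2(a), we see that given $\mathcal G$, $\Sigma(\mathcal I)$ is a sum of independent variables in $[0,N\Gamma]$, with
$$\mathbb E[\Sigma(\mathcal I)\mid\mathcal G]=\frac\varepsilon W\sum_{(t,C)\in\mathcal I}e_{j_t}. \tag{4}$$

**Lemma 4.** *In phase $s=k$, the score never exceeds $\Theta$, and $\sum_tF_t\le9PT\varepsilon$.*

*Proof.* Here $\varepsilon=\varepsilon_*$. Put $V=\max_{j\le k}V_j(h_j)$. Call an exposed pair $(w,j)$ *unreliable* if its source in $\mathsf L_j$ is $j$-rough and has level at least $h_j$. Let $U_t$ be the sum of $e_j$ over the unreliable pairs of round $t$.

*Step 1: unreliable pairs are rare.* Let $X_t=e_{j_t}^2$ if $t$ is a learn round that files an unreliable pair, and $X_t=0$ otherwise. Then $\bar X_t=\varepsilon U_t/(3WJ)$. At each scale such items land in at most $NV$ cells, so $\sum X_t\le JN\Gamma V$. If $V\ge1$, Lemma 1 and (3) give
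$$\sum_tU_t\le\frac{3WJ}\varepsilon(2JN\Gamma V+2L)\le9PT\varepsilon. \tag{5}$$
If $V=0$, then $U_t=0$ and the final bound in (5) still holds.

*Step 2: the required levels stay open.* Call a round *intact* if, for every $j\le k$, levels $\underline h_j,\dots,h_j$ of $\mathsf L_j$ are open at its start. In such a round, every exposed pair $(w,j)$ has a learner's source of level at least $h_j$. By Lemma 3(b) with $\nu=2$, an error above $2e_j$ forces some $(w,i)$ with $i\le j$ to be unreliable. Hence in an intact round,
$$F_t\le U_t,\qquad e_j\cdot\#\{w:\mathrm{err}_t(w,j)>2e_j\}\le U_t\quad\text{for each }j. \tag{6}$$

The first round is intact. Suppose all rounds through $t$ are intact, and count the exploit items filed so far at a level $h\le h_j$ of $\mathsf L_j$.

- By (5) and (6), at most $9PT\varepsilon/e_j$ come from rounds $t'$ with $F_{t'}>e_j$.
- The rest have contexts in $\mathcal Y_j$, by Lemma 3(a). They number at most $Z_j(h)\Gamma4^j\le\Gamma T\varepsilon^2/e_j^2\le PT\varepsilon/e_j$.

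The total is at most $b_j$, so round $t+1$ is intact. By induction all rounds are intact, and (5) and (6) give the bound on $\sum F_t$.

*Step 3: the score stays low.* Let $\mathcal I$ contain the visits $(t,C)$, with $j=j_t$, for which either

- some worker in the group of $C$ has error above $2e_j$, or
- the parent of $C$ is $j$-rough and has level at least $h_j$.

At any other visit, a second opinion comes from a cell deeper than the learner's source. That cell has level at least $h_j$, so it is not $j$-rough. The opinion and $g_j$ are then both within $2e_j$ of $\mu$, and the score does not change. Thus the score is at most $\Sigma(\mathcal I)$.

By (3), (5), (6) and Lemma 2(a),
$$\sum_{(t,C)\in\mathcal I}e_{j_t}\le\sum_tU_t+2N\Gamma V/\varepsilon\le10PT\varepsilon.$$
Equation (4) and Lemma 1 give $\Sigma(\mathcal I)\le20PT\varepsilon^2/W+N\Gamma L\le\Theta$. □

**Lemma 5.** *Let $\tau$ be the last round of an actual phase $s\ge k$. Summing over the rounds of this phase,*
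$$\sum_{t\le\tau}F_t=O\big(LP(T\varepsilon_*+W/\varepsilon)\big).$$

*Proof.* Rounds with $F_t<\varepsilon_*$ contribute at most $T\varepsilon_*$. Call any other round *caught* if it is an audit round and $j_t$ is the scale of the critical pair. This has conditional probability $1/(3J)$, so Lemma 1 gives
$$\sum_{t<\tau,\ F_t\ge\varepsilon_*}F_t\le6J\Big(\sum_{t<\tau\text{ caught}}F_t+L\Big). \tag{7}$$

Consider a caught round with critical pair $(w,j)$. Then $j\le k$, and $x_{t,w}\in\mathcal Y_j$ by Lemma 3(a). Let $C$ be the landing cell of $x_{t,w}$ in $\mathsf A_j$. Call the round *quiet* if $C$ has level at most $h_j$ or has a $j$-rough parent. Otherwise call it *loud*.

At scale $j$, quiet rounds use at most $(L+1)Z_j(h_j)+NV_j(h_j)\le NLT\varepsilon_*^2$ landing cells. By Lemma 2(a),
$$\sum_{t\text{ quiet}}F_t\le NL\Gamma T\varepsilon_*^2\sum_{j\le k}2^j\le PT\varepsilon_*. \tag{8}$$

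In a loud round, the parent of $C$ is the auditor's source and is not $j$-rough. By Lemma 3(b), the learner's source is $j$-rough, and so are all its ancestors. Both sources contain $x_{t,w}$, so the auditor's source is the deeper one.

If that source is live, it supplies a second opinion within $2e_j$ of $\mu(x_{t,w})$. Since $\mathrm{err}_t(w,j)>6e_j$, the score then increases by $e_j^2$.

Let $\mathcal I_t$ be the set of these visits $(t',C)$, one for each loud round $t'\le t$. It is $\mathcal G$-measurable, and the score after round $t$ is at least $\Sigma(\mathcal I_t)$. Apply Lemma 1 and (4) to each $\mathcal I_t$, with a union bound over $t$. The score after round $\tau-1$ is at most $\Theta$, so
$$\sum_{t<\tau\text{ loud}}F_t\le\frac W\varepsilon(2\Theta+2N\Gamma L)\le P(40T\varepsilon+4W/\varepsilon). \tag{9}$$
Combine (7)–(9) with $F_\tau\le1$ and $\varepsilon\le\varepsilon_*$. □

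*Proof of Theorem 1.* By Lemma 4, only phases $s\ge k$ occur. By Lemma 3(a), it remains to sum $e_j$ over the assigned sets, where $j$ is the scale of the associated exposed or blocking pair. Fix a phase.

*Witnesses in learn rounds.* The conditional mean contribution of a round is at most $\varepsilon$. By Lemma 1, the total is at most $2T\varepsilon+L$.

*Witnesses in audit rounds.* The total is at most the sum of $e_j$ over all items in live cells. Given $\mathcal G$, this is a sum over cells of independent variables in $[0,\Gamma/\varepsilon]$. There are at most $WT$ items, so its mean is at most $T\varepsilon$. By Lemma 1, the total is at most $2T\varepsilon+L\Gamma/\varepsilon$. This is $O(PT\varepsilon)$, since $\varepsilon^2\ge1/T$.

*Defaults.* Let $j$ be the blocking scale in round $t$. Put $H_t=e_j$ if $e_j\ge\max\{\varepsilon_*,F_t\}$, and $H_t=0$ otherwise. Then $e_j\le H_t+\varepsilon_*+F_t$.

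If $H_t>0$, then $j\le k\le s$, so the blocking context lands at an open level. It also lies in $\mathcal Y_j$. With conditional probability $1/3$, the round is an exploit round and the context is filed. At scale $j$, this can happen at most $Z_j(\underline h_j)\Gamma4^j+L(b_j+1)$ times. Lemma 1 and (3) give
$$\sum_tH_t\le6\sum_{j\le k}e_j\big(T\varepsilon_*^2\Gamma4^j+L(b_j+1)\big)+6L=O(\Gamma T\varepsilon_*+L^2PT\varepsilon).$$

Together with Lemma 5, the regret of the phase is
$$O\big(BK\,[\,LP(T\varepsilon_*+W/\varepsilon)+L^2PT\varepsilon\,]\big).$$
There are at most $L$ phases. Their rates are at least $\eta$ and sum to at most $2\varepsilon_*$. Since $L^2P=4NL^8$, the stated bound follows.

The term $W/\eta$ came only from Lemma 5. If $k=J$, use Lemma 4 instead. If $V_j(\underline h_j)=0$ for all $j\le k$, Lemma 3(b) gives $F_t<\varepsilon_*$ in every round, and Lemma 5 is again unnecessary.

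Finally, each phase uses Lemma 2(b) and at most $T+6$ further applications of Lemma 1. The total failure probability is at most $3L^2Te^{-L}\le Te^{-L/2}\le\delta$, using $L\ge13$. □

## APPENDIX B: PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* Let $h'_j=\min\{h:v_1\rho^h\le e_j/L\}$. Approximating $\mu$ by its value at the center of each cell shows that $V_j(h'_j)=0$.

Let $h$ be the largest level with $v_1\rho^h\ge12e_j$, if there is one, and put $r=v_2\rho^h/2$. Suppose a level-$h$ cell meets $\mathcal Y_j$. In the corresponding assignment, replace that context by the center of the cell. The resulting vector has reward at least
$$\kappa-72BKe_j-Bv_1\rho^h/2\ge\kappa-7BKv_1\rho^h\ge\kappa-cr.$$
These centers are therefore $r$-separated points of $\mathcal X^\kappa_{cr}$. Hence $Z_j(h)\le Qr^{-D_1}=O(2^{jD_1})$. If there is no such level, take $h=0$, for which $Z_j(h)\le1$.

In both cases $h'_j-h\le2+\log_{1/\rho}(12L)$. It follows that
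$$Z_j(h'_j)\le N^{h'_j-h}Z_j(h)=\tilde O(2^{jD_1}).$$
The level $h'_j$ is admissible in Definition 2. In part (b) it equals $\underline h_j$, and in part (a) it is $O(\log T)\le L$ for large $T$. So $G_j=\tilde O(2^{jD_1})$.

Apply Theorem 1 and (2). In (a), $T\eta+W/\eta\le3\sqrt{WT}$. In (b), $T\eta\le2\sqrt T$ and the term $W/\eta$ is absent. □

*Proof of Corollary 2.* A best polynomial approximation to $\mu$ on a cube is bounded there by $2$. By equivalence of norms, its rescaled coefficient vector has norm bounded in terms of $\beta$ and $D$. Thus $a(C)\le E(C)$ for large $T$. Since $E$ is monotone under inclusion, every $j$-rough cube has $E(C)>e_j/L$.

Let $h$ be the least level with $2^{h\beta}\ge W^{1/p}\Lambda L2^j$. Then $h=O(\log T)\le L$ for large $T$. If $p=\infty$, then $V_j(h)=0$. Otherwise Markov's inequality gives
$$WV_j(h)\le W\sum_{l\ge h}2^{lD}\big(\Lambda L2^j2^{-l\beta}\big)^p\le\frac{2^{hD}}{1-2^{D-\beta p}}.$$
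Also $Z_j(h)\le2^{hD}$. Hence $G_j=\tilde O(W^{D/(\beta p)}2^{jD/\beta})$. Apply Theorem 1 and (2) with $q=D/\beta$. □

## APPENDIX C: PROOF OF THEOREM 2

Fix a smooth function $\psi$ with values in $[0,1]$, supported inside the unit cube and equal to $1$ at its center. Let $\psi_C$ be its rescaled copy on a cube $C$.

Suppose $\mu$ is a constant plus $\lambda\psi_C$ on at most a fraction $f$ of the level-$h$ cubes. Then the left side of Definition 4 at level $l$ is
$$O\big(\lambda f^{1/p}2^{(h-l)\beta}\big). \tag{10}$$
For $l\ge h$, this is Taylor's theorem. For $l<h$, at most $f2^{hD}$ cubes have nonzero error, each error is at most $\lambda$, and $D/p<\beta$.

*(a)* Put $\sigma=(W^{D/(\beta p)}/T)^{\beta/(2\beta+D)}$, so that the claim is regret $\Omega(T\sigma)$. We have $T\sigma^2=(W^{1/p}/\sigma)^{D/\beta}$. The assumption on $W$ says that $W\le T\sigma^2$, and it implies $\sigma\to0$.

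Take the least $h$ with $2^{hD}\ge T\sigma^2$, and form $m=\lfloor2^{hD}/W\rfloor$ disjoint groups of $W$ level-$h$ cubes. For large $T$, we have $T\sigma^2/(2W)\le m\le T$. Independently in each group, choose one cube $C$ uniformly and add $\lambda\psi_C$ to the baseline $1/2$. Take $\lambda=c_1\sigma$ with $c_1$ a small constant. By (10) with $f=1/W$, the resulting function is in $\mathcal B(\beta,p,\Lambda)$.

Present the centers of each group for $T'=\lfloor T/m\rfloor$ consecutive rounds. Offer a single worker in any remaining rounds. Earlier groups reveal nothing about the current group.

Each group is a $W$-armed Bernoulli problem with one uniformly chosen arm of mean $1/2+\lambda$ and the others of mean $1/2$. By [24, Theorem A.2], its expected regret is at least
$$\lambda T'\Big(1-\frac1W-\frac12\sqrt{-\frac{T'}W\ln(1-4\lambda^2)}\Big).$$
Since $T'/W\le2/\sigma^2$, this is at least $\lambda T'/4$ for small $c_1$. Summing over groups gives at least $\lambda T/8$.

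*(b)* Write $\zeta=\zeta(\beta)$, so that $D/(2\beta+D)=2\zeta-1$. By offering fewer workers, we may assume $2\zeta-1<\omega<\zeta$. Put $\beta'=D(\zeta-\omega)/\omega\in(0,\beta)$. Then
$$\zeta<\zeta(\beta')=1-\frac{\zeta-\omega}{2\zeta-\omega}<1+\omega-\zeta.$$
Choose $\gamma>0$ with $2\gamma<1+\omega-\zeta-\zeta(\beta')$. Set $R_0=T^{\zeta+\gamma}$ and $\lambda=(W-1)/(22R_0)$.

In every round, place worker $1$ at the center of a level-1 cube $C_1$. Place each other worker $w$ at the center of its own dyadic cube $C_w$. These cubes are disjoint, lie outside $C_1$, and have side of order $W^{-1/D}$. Define
$$\mu_0=\tfrac12-\lambda+\lambda\psi_{C_1},\qquad \mu_w=\mu_0+2\lambda\psi_{C_w}.$$
Since $\lambda=o(W^{-\beta'/D})$, estimate (10) and subadditivity of $E$ give $\mu_0\in\mathcal B(\beta,\infty,\Lambda)$ and $\mu_w\in\mathcal B(\beta',\infty,\Lambda)$ for large $T$.

Suppose the expected regret under $\mu_0$ is at most $R_0$. Then some $w\ge2$ is selected at most $R_0/((W-1)\lambda)$ times in expectation. For $\lambda\le1/4$, the divergence between Bernoulli laws of means $1/2-\lambda$ and $1/2+\lambda$ is at most $22\lambda^2$. By the chain rule, the divergence between the laws $\mathbb P_0$ and $\mathbb P_w$ of the history is at most $1$.

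Let $A$ be the event that $w$ is selected more than $T/2$ times. The Bretagnolle–Huber inequality [25, Theorem 14.2] gives
$$\mathbb P_0(A)+\mathbb P_w(A^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_0,\mathbb P_w)}\ge\tfrac1{2e}.$$
The two expected regrets therefore sum to at least $T\lambda/(4e)=\Omega(T^{1+\omega-\zeta-\gamma})$. By the choice of $\gamma$, this exceeds $T^{\zeta+\gamma}+T^{\zeta(\beta')+\gamma}$ for large $T$. □
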